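\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\width}{width}
\allowdisplaybreaks

\title{Optimal Mixed-Integer Linearizations of\\ Semidefinite Constraints and Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

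\begin{abstract}
Mixed-integer semidefinite programs (MISDPs) model sparse PCA and many related problems, but solvers handle mixed-integer linear programs (MILPs) much better. Li and Xie approximated sparse PCA by an MILP with few additional binary variables, by writing the covariance matrix into the constraints. We determine the cost of replacing the semidefinite constraint itself. As $d\to\infty$, for every tolerance $2^{-\poly(d)}\le\eps\le 1/25$, the minimum number of binary variables in a polynomial-size MILP that approximates the $d\times d$ semidefinite cone is
\[
(1+o(1))\,\frac{d^2}{8}\log_2\frac{d^2}{\eps}.
\]
Second-order cone constraints do not change this number. Semidefinite blocks of order $s\le d^{1-\Omega(1)}$ only replace $d^2/\eps$ by $d^2/(s^2\eps)$, and unbounded integer variables save at most a doubly logarithmic factor. Reductions to the extension complexity of the convex hull cannot give a lower bound beyond $O(d\log(1/\eps))$. Our proof instead follows the near-kernel of a feasible matrix through all scales and pays for each integer variable only once. The matching formulation encodes a randomly rounded Cholesky factor. Finally, we treat data-independent formulations that only have to preserve optimal values. At high accuracy, $k$-sparse PCA needs $(1+o(1))(k/2)\log_2(1/\eps)$ binary variables, and the MISDP for sparse fair PCA with $m$ groups needs $\Theta(k\min\{k,\sqrt m\}\log(1/\eps))$.

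\medskip\noindent\textit{Key words:} Mixed-Integer Program, Semidefinite Program, Extended Formulation, Sparse PCA, Fairness
\end{abstract}

\section{Introduction}

This paper asks how many integer variables a compact mixed-integer linear program (MILP) needs to imitate a semidefinite constraint. Given an order $d$ and a tolerance $\eps$, we look for a formulation whose feasible set projects onto a set $\mathcal M$ of symmetric $d\times d$ matrices with
\begin{equation}\label{eq:approx}
\{X: 0\preceq X\preceq I\}\ \subseteq\ \mathcal M\ \subseteq\ \{X: X\succeq-\eps I\}.
\end{equation}
After scaling, such a formulation can replace any bounded linear matrix inequality (LMI) of order $d$ in a mixed-integer semidefinite program (MISDP).

The question arises from the work of Li and Xie \cite{LX} on sparse principal component analysis,
\[
\text{(SPCA)}\qquad \max_{x\in\R^n}\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.
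\]
They gave two exact MISDP formulations. Because solvers struggle with MISDPs, they also built an MILP of arbitrary accuracy $\eps$ with $O(n+\log(1/\eps))$ binary variables. That MILP linearizes an eigenvector equation for the given matrix $A$. It therefore depends on the data, and they note that it does not carry over to sparse fair PCA. One would like a general device instead. For second-order cones there is one, and it uses no integer variables \cite{BN,VAN}. We show that for semidefinite cones every such device needs about $d^2\log(d/\eps)$ binary variables, and we find the leading constant.

\subsection{Relevant Literature}

\noindent\textbf{Continuous Approximations:} Braun et al.\ \cite{BFPS} showed that some spectrahedra have no small polyhedral approximation. Fawzi \cite{Faw} proved that a constant-factor polyhedral approximation of the unit-trace semidefinite matrices has extension complexity $2^{\Omega(\sqrt d)}$, and Song and Parrilo \cite{SP} extended his results to small semidefinite blocks. These papers allow no integer variables. Our Lemma~\ref{lem:width} is a variant of their Gaussian width argument.

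\smallskip
\noindent\textbf{Lower Bounds on the Number of Integer Variables:} The midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ} exploits nonconvexity, so it says nothing about \eqref{eq:approx}. Following Hildebrand, Weismantel and Zenklusen \cite{HWZ}, Cevallos, Weltge and Zenklusen \cite{CWZ} convert a formulation with $p$ integer variables into a linear approximation of its convex hull that is larger by a factor $p^{O(p)}$. For binary variables the factor is $2^{O(p)}$. They then apply extension complexity bounds; see also \cite{SSW}. For \eqref{eq:approx} this route cannot give a lower bound beyond $O(d\log(1/\eps))$. The reason is that the $(1/\eps)^{O(d)}$ inequalities $0\le x^\top Xx\le1$, with $x$ in an $\eps/4$-net of the unit sphere, already satisfy \eqref{eq:approx}. We are not aware of an earlier bound that passes this barrier. We keep the idea of slicing along lattice subspaces from \cite{HWZ,CWZ}, and carry it out with the subspace flatness theorem of Reis and Rothvoss \cite{RR} and the branching scheme of Dadush \cite{Dad}.

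\smallskip
\noindent\textbf{Constructions:} Binary expansions are a standard way to linearize quadratic expressions; see \cite{BHH,LX}. Diagonally dominant matrices \cite{AM} and their block analogues \cite{ZSP} give inner approximations of the semidefinite cone. Ahmadi and Hall \cite{AH} improve such approximations iteratively by changing basis with Cholesky factors. Our formulation lets the binary variables choose the basis.

\subsection{Summary of Contributions}

\begin{enumerate}[(i)]
\item We prove a nonasymptotic lower bound on the number of integer variables in any formulation satisfying \eqref{eq:approx} (Theorem~\ref{thm:lower}). It covers MILPs, mixed-integer second-order cone programs (MISOCPs), and MISDPs with smaller blocks.
\item We construct a compact formulation that matches this bound for binary variables, including the leading constant (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}).
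\item We show that the cost persists when only optimal values must be preserved. For SPCA and for the MISDP of sparse fair PCA, we determine the number of binary variables in data-independent formulations of high accuracy (Theorem~\ref{thm:spca} and Corollary~\ref{cor:spca}).
\end{enumerate}
Table~\ref{tab:summary} lists the counts. For unbounded integer variables, each count $B$ in the table yields a lower bound $\Omega(B/\log\log B)$. We do not remove this last factor.

\begin{table}[ht]
\centering
\caption{Minimum number of binary variables in compact formulations}\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.4}\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Problem}&\textbf{Formulation}&\textbf{Binary variables}&\textbf{Regime}\\ \hline
Cone of order $d$&MILP or MISOCP&$(1+o(1))\frac{d^2}{8}\log_2\frac{d^2}{\eps}$&Corollary~\ref{cor:sharp}\\ \hline
Cone of order $d$&Blocks of order $s$&$(1+o(1))\frac{d^2}{8}\log_2\frac{d^2}{s^2\eps}$&Corollary~\ref{cor:sharp}\\ \hline
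SPCA&Data-independent&$(1+o(1))\frac k2\log_2\frac1\eps$&Corollary~\ref{cor:spca}\\ \hline
Fair MISDP, $m$ groups&Data-independent&$\Theta\big(k\min\{k,\sqrt m\}\log\frac1\eps\big)$&Corollary~\ref{cor:spca}\\ \hline
\end{tabular}
\end{table}

\noindent\textit{Organization:} Section~\ref{sec:split} sets up the model and proves a splitting principle for its feasible points. Section~\ref{sec:lower} derives the lower bound, and Section~\ref{sec:upper} gives the matching formulation. Section~\ref{sec:spca} treats SPCA and sparse fair PCA. Section~\ref{sec:conc} concludes.

\smallskip
\noindent\textit{Notation:} Logarithms are to base two, and $L:=\log(1/\eps)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $[n]=\{1,\dots,n\}$, and $\Sy^d$ and $\Sy^d_+$ for the symmetric and positive semidefinite matrices of order $d\ge2$. The spectral norm is $\|\cdot\|$. Distances and diameters of sets of matrices refer to the Frobenius norm $\|\cdot\|_F$. A set is $\delta$-separated if its pairwise distances exceed $\delta$. The Gaussian width of $K\subseteq\Sy^d$ is $\width(K)=\E\sup_{X\in K}\langle G,X\rangle$, where $G$ is a standard Gaussian vector of $\Sy^d$. We use the following standard facts \cite{Ver}. A $\delta$-separated subset of $K$ has at most $2^{C\width(K)^2/\delta^2}$ points (Sudakov's inequality). The unit sphere of $\R^h$ has a $1/4$-net of size at most $9^h$. Maximizing the absolute value of a quadratic or bilinear form over such nets gives at least half of its spectral norm.

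\section{Mixed-Integer Formulations and a Splitting Principle}\label{sec:split}

In this section, we show that feasible points can be split into a few clusters of nearby matrices. The cost of the integer variables is recorded in a weight, so that it is not paid again when the splitting is repeated.

\subsection{The Model}

\begin{definition}
An \emph{$(M,s,p)$-formulation} consists of a set
\begin{equation}\label{eq:Q}
Q=\{v\in\mathcal A:\ F_i(v)\succeq0,\ \forall i\in[M]\}
\end{equation}
and affine maps $z:\mathcal A\to\R^p$ and $X:\mathcal A\to\Sy^d$. Here $\mathcal A$ is a finite-dimensional affine space, $M\ge1$, and each $F_i$ is an affine map into the symmetric matrices of some order at most $s$. The set of \emph{feasible points} is $Q_I=\{v\in Q:z(v)\in\Z^p\}$, and the formulation represents $\mathcal M=X(Q_I)$. It is \emph{binary} if $z(Q_I)\subseteq\{0,1\}^p$. We call $M$ its \emph{size}.
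\end{definition}

The case $s=1$ gives MILPs. The case $s=2$ contains MISOCPs, since a second-order cone of dimension $N$ can be described by at most $N$ LMIs of order two. Our lower bounds place no restriction on the continuous variables, the equations, or the coefficients. They depend on the formulation only through
\begin{equation}\label{eq:par}
t:=\log(2sMd),\qquad \tau:=t\sqrt{s+t},\qquad
\beta:=\begin{cases}p,&\text{if it is binary},\\ p\log\kappa,&\text{otherwise},\end{cases}
\end{equation}
where $\kappa:=5C_0\log^3(2p+2)$ and $C_0\ge1$ is the absolute constant in \eqref{eq:RR} below.

\subsection{Formulations without Integer Variables}

The set $\{X\in\Sy^d_+:\tr X\le1\}$ has width of order $\sqrt d$. Its subsets with small descriptions are much thinner. The proof follows the method of \cite{Faw,SP}.

\begin{lemma}\label{lem:width}
Let $Q$ be as in \eqref{eq:Q}, and let $\Phi:\mathcal A\to\Sy^d$ be affine with $\Phi\succeq0$ on $Q$. Then every nonempty subset of $\{\Phi(v):v\in Q,\ \tr\Phi(v)\le1\}$ has width at most $C\tau$.
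\end{lemma}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

\subsection{Accounting for the Integer Variables}

A \emph{family} will mean a finite nonempty indexed collection $V$ of feasible points, with repetitions allowed. Put $\dim V:=\dim\aff z(V)$. We call $V$ \emph{full} if there is a point $\bar v\in\conv V$ such that
\begin{equation}\label{eq:full}
\tfrac12(v+\bar v)\in\conv Q_I\qquad\text{for every }v\in Q\text{ with }z(v)\in\aff z(V).
\end{equation}
On the slice spanned by a full family, integrality can thus be dropped at the price of shrinking by one half. If $z$ is constant on $V$, then $V$ is full, with any of its members as $\bar v$.

\begin{lemma}\label{lem:full}
Every family $V$ has a partition into full families $V_j$ with $\sum_j\kappa^{\dim V_j}\le\kappa^{\dim V}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

Define the \emph{weight} of a family by $\omega(V):=|z(V)|$ if the formulation is binary, and by $\omega(V):=\kappa^{\dim V}$ otherwise. In both cases:
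\begin{enumerate}[(a)]
\item $1\le\omega(V)\le2^\beta$;
\item passing to a subfamily does not increase the weight;
\item $V$ has a partition into full families of total weight at most $\omega(V)$.
\end{enumerate}
For binary formulations, (c) follows by grouping the points according to $z$. Otherwise it is Lemma~\ref{lem:full}.

\begin{proposition}\label{prop:split}
Let $V$ be a family and $\delta>0$. Let $\Phi:\mathcal A\to\Sy^d$ be affine, with $\Phi\succeq0$ on $Q_I$ and $\tr\Phi\le1$ on $V$. Then $V$ has a partition into families $V_j$ such that each $\Phi(V_j)$ has diameter at most $\delta$ and
\[
\sum_j\omega(V_j)\le 2^{C\tau^2/\delta^2}\,\omega(V).
\]
\end{proposition}
\begin{proof}
By (c), we may assume that $V$ is full. The slice $Q'=\{v\in Q:z(v)\in\aff z(V)\}$ has the form \eqref{eq:Q} with the same $M$ and $s$. By \eqref{eq:full}, the affine map $\Phi'(v)=\frac12(\Phi(v)+\Phi(\bar v))$ is positive semidefinite on all of $Q'$. Since $\bar v\in\conv V$, we also have $\tr\Phi'\le1$ on $V$. Lemma~\ref{lem:width} gives $\width(\Phi(V))=2\width(\Phi'(V))\le C\tau$.

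By Sudakov's inequality, a maximal $\delta/2$-separated subset of $\Phi(V)$ has at most $2^{C\tau^2/\delta^2}$ points. Group the members of $V$ by a nearest such point. Each group has an image of diameter at most $\delta$, and has weight at most $\omega(V)$ by (b).
\end{proof}

\section{A Lower Bound for the Semidefinite Cone}\label{sec:lower}

In this section, we apply Proposition~\ref{prop:split} repeatedly. A single application at resolution $\sqrt\eps$ would cost about $1/\eps$ bits, which is useless. However, congruence transformations preserve the semidefinite cone and can magnify any neighborhood of a singular matrix. This lets us work at a fixed resolution on each of $O(L)$ scales.

\subsection{Locating the Near-Kernel}

Write $d=r+q$ with $1\le r\le q$, and split matrices of order $d$ into blocks accordingly. For $Y\in\R^{r\times q}$, let
\[
N_Y:=\begin{bmatrix}-Y\\ I_q\end{bmatrix}.
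\]
We say that $W\in\Sy^d_+$ is \emph{$\eta$-aligned with $Y$} if
\begin{equation}\label{eq:aligned}
\|W_{11}-I_r\|\le\tfrac1{16}\qquad\text{and}\qquad\tr(N_Y^\top WN_Y)\le\eta^2 .
\end{equation}
The columns of $N_Y$ then span a near-kernel of $W$. Although $Y$ has $rq$ entries, the next result shows that halving the uncertainty in $Y$ costs only $O(r\tau^2)$ bits.

\begin{proposition}\label{prop:scale}
Let $\Psi:\mathcal A\to\Sy^d$ be affine with $\Psi\succeq0$ on $Q_I$. Let $\eta>0$, and let $\mathcal Y\subseteq\{Y\in\R^{r\times q}:\|Y\|\le1\}$ be $16\eta$-separated. Suppose that each member $v$ of a family $V$ has a label $Y(v)\in\mathcal Y$ with which $\Psi(v)$ is $\eta$-aligned. Then $V$ has a partition into families $V_j$, each with a constant label, such that
\[
\sum_j\omega(V_j)\le 2^{Cr\tau^2\log(2+\sqrt r/\eta)}\,\omega(V).
\]
\end{proposition}
\begin{proof}
Consider a subfamily $V'$ whose labels have diameter at most $\rho$, where $\rho>16\eta$. We first split it into parts whose labels have diameter at most $\rho/2$.

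\smallskip\noindent\textbf{Step 1. Magnify.} Fix a label $Y_0$ that occurs in $V'$, and set
\[
T:=\begin{bmatrix}I_r/\sqrt r&-Y_0/\rho\\0&I_q/\rho\end{bmatrix},\qquad \Phi:=\tfrac13\,T^\top\Psi T.
\]
Then $\Phi\succeq0$ on $Q_I$. Let $v\in V'$, $W=\Psi(v)$ and $Y=Y(v)$. The matrices $N_{Y_0}$ and $N_Y$ differ by $Y-Y_0$ in the upper block, so
\[
\|W^{1/2}N_{Y_0}\|_F\le\|W^{1/2}N_Y\|_F+\|W_{11}\|^{1/2}\|Y-Y_0\|_F\le\frac\rho{16}+\sqrt{\frac{17}{16}}\,\rho\le1.1\rho .
\]
Hence $\tr\Phi(v)\le\frac13(\frac{17}{16}+1.21)\le1$.

\smallskip\noindent\textbf{Step 2. Read the label from $\Phi$.} The off-diagonal block satisfies
\[
3\rho\sqrt r\,\Phi_{12}(v)=W_{12}-W_{11}Y_0=(Y-Y_0)+(W_{11}-I_r)(Y-Y_0)+[\,I_r\ \ 0\,]\,WN_Y .
\]
By \eqref{eq:aligned}, the last two terms have Frobenius norms at most $\rho/16$ and $\|W_{11}\|^{1/2}\eta$. These add up to less than $\rho/6$. Therefore
\[
\|Y(v)-Y(v')\|_F\le3\rho\sqrt r\,\|\Phi(v)-\Phi(v')\|_F+\rho/3\qquad\text{for all }v,v'\in V'.
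\]
Apply Proposition~\ref{prop:split} with $\delta=1/(18\sqrt r)$. In each resulting part the labels have diameter at most $\rho/2$, and the total weight is at most $2^{Cr\tau^2}\omega(V')$.

\smallskip\noindent\textbf{Step 3. Iterate.} Start from $V$ and $\rho=2\sqrt r$. Split all current parts and halve $\rho$ until $\rho\le16\eta$. This takes at most $\log(2+\sqrt r/\eta)$ rounds, and each round multiplies the total weight by at most $2^{Cr\tau^2}$. At the end each part has a constant label, because $\mathcal Y$ is $16\eta$-separated.
\end{proof}

\subsection{The Lower Bound}

We need a standard volume estimate.

\begin{lemma}\label{lem:pack}
Consider the space $\R^{r\times q}$ with $r\le q$, or the space $\Sy^r$, and let $N$ be its dimension. For every $\delta>0$, the unit ball of the spectral norm contains a nonempty $\delta$-separated set with at least $(c\sqrt r/\delta)^N$ points.
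\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\eps\le1/25$. Every $(M,s,p)$-formulation that satisfies \eqref{eq:approx} has
\[
\beta\ \ge\ \frac{d^2}{8}\log\frac{d^2}{\tau^4\eps}\ -\ Cd\,(d+\tau^2L).
\]
\end{theorem}
\begin{proof}
We may assume $\tau^2\le d$, since otherwise the right-hand side is negative for $C\ge1$. Put
\[
r=\lfloor d/2\rfloor,\qquad q=\lceil d/2\rceil\le 2r,\qquad\sigma=5\sqrt\eps\le1,\qquad\eta=\sigma\sqrt{2q},\qquad\Psi=5(X+\eps I).
\]
The second inclusion in \eqref{eq:approx} gives $\Psi\succeq0$ on $Q_I$.

\smallskip\noindent\textbf{Step 1. A large family.} By Lemma~\ref{lem:pack}, there are a $16\eta$-separated set $\mathcal Y\subseteq\{Y\in\R^{r\times q}:\|Y\|\le1\}$ and a $\tau$-separated set $\mathcal T\subseteq\{S\in\Sy^d:\|S-I\|\le1/16\}$ with
\begin{equation}\label{eq:count}
|\mathcal Y|\ge(c/\sqrt\eps)^{rq},\qquad|\mathcal T|\ge(c\sqrt d/\tau)^{d(d+1)/2}.
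\end{equation}
For $(Y,S)\in\mathcal Y\times\mathcal T$, define
\[
R_Y:=\begin{bmatrix}I_r&Y\\0&\sigma I_q\end{bmatrix}=\begin{bmatrix}I_r&0\\0&\sigma I_q\end{bmatrix}\begin{bmatrix}I_r&Y\\0&I_q\end{bmatrix},\qquad W(Y,S):=R_Y^\top SR_Y .
\]
The singular values of $R_Y$ lie in $[\sigma/2,2]$, so $5\eps I\preceq W(Y,S)\preceq5I$. By the first inclusion in \eqref{eq:approx}, there is a feasible point $v(Y,S)$ at which $\Psi$ equals $W(Y,S)$. Let $V$ be the family of these points.

\smallskip\noindent\textbf{Step 2. Separate the values of $Y$.} The upper-left block of $W(Y,S)$ is $S_{11}$. Moreover, $N_Y^\top W(Y,S)N_Y=\sigma^2S_{22}$ has trace at most $\eta^2$. Thus $W(Y,S)$ is $\eta$-aligned with $Y$. Since $\log(2+\sqrt r/\eta)\le L$, Proposition~\ref{prop:scale} splits $V$ into parts with constant $Y$ and total weight at most $2^{\beta+Cd\tau^2L}$.

\smallskip\noindent\textbf{Step 3. Separate the values of $S$.} On a part with label $Y$, apply Proposition~\ref{prop:split} with
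\[
\Phi=\frac1{2d}\,R_Y^{-\top}\Psi R_Y^{-1},\qquad\delta=\frac{\tau}{2d}.
\]
This is allowed because $\Phi(v(Y,S))=S/(2d)$ has trace at most one. As $\mathcal T$ is $\tau$-separated, all resulting parts are singletons. The total weight grows by a factor of at most $2^{Cd^2}$.

\smallskip
Each singleton has weight at least one, so $\log|\mathcal Y|+\log|\mathcal T|\le\beta+Cd\tau^2L+Cd^2$. The theorem follows from \eqref{eq:count}, using $rq\ge(d^2-1)/4$ and $\tau^2\le d$.
\end{proof}

\section{A Matching Formulation}\label{sec:upper}

In this section, the binary variables describe a basis in which $X+\eps I$ belongs to a simple cone. Continuous variables do the decoding.

\subsection{Decoding with Continuous Variables}

We use two standard devices. First, a Boolean circuit with binary inputs can be simulated by linear constraints without further integer variables \cite{Yan}. A negation is the equation $g=1-a$. A conjunction is the system $\max\{0,a+b-1\}\le g\le\min\{a,b\}$. By induction, every gate takes its correct value. Second, if $g$ is such a bit and $|y|\le K$, then $w=gy$ is equivalent to $|w|\le Kg$ and $|y-w|\le K(1-g)$. So a matrix computed in fixed-point notation by a circuit can be multiplied exactly by a bounded matrix of continuous variables.

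It remains to find a small collection of bases with an efficient encoding. Define
\[
B(d,s,\eps):=\frac{d^2}{8}\log\frac{d^2}{s^2\eps}.
\]

\begin{lemma}\label{lem:code}
Let $d\ge2$, $s\in[d]$ and $0<\eps\le1/25$. There exist
\begin{enumerate}[(i)]
\item a cone $\mathcal C\subseteq\Sy^d_+$ that is a linear image of a product of $O(d^2)$ semidefinite cones of order at most $s$,
\item an integer $p\le B(d,s,\eps)+Cd^2\log\log(d/\eps)$, and
\item a map $H:\{0,1\}^p\to[-4,4]^{d\times d}$, computed exactly in fixed-point notation by a circuit of size $\poly(d,L)$,
\end{enumerate}
such that every $W$ with $\eps I\preceq W\preceq2I$ equals $H(z)SH(z)^\top$ for some $z\in\{0,1\}^p$ and some $S\in\mathcal C$ with $\|S\|\le7$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\subsection{The Optimal Number of Binary Variables}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $s\in[d]$ and $0<\eps\le1/25$. There is a binary $(M,s,p)$-formulation satisfying \eqref{eq:approx}, with $\poly(d,L)$ constraints and variables, such that
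\[
p\le B(d,s,\eps)+Cd^2\log\log(d/\eps).
\]
\end{theorem}
\begin{proof}
With the objects of Lemma~\ref{lem:code}, consider the system
\begin{equation}\label{eq:formulation}
U=H(z)S,\qquad X+\eps I=UH(z)^\top,\qquad S\in\mathcal C\cap[-7,7]^{d\times d},\qquad z\in\{0,1\}^p .
\end{equation}
The entries of $U$ are at most $28d$ in absolute value, so both products can be linearized exactly as described above. Every solution has $X+\eps I=H(z)SH(z)^\top\succeq0$. Conversely, if $0\preceq X\preceq I$, then Lemma~\ref{lem:code} applied to $W=X+\eps I$ gives a solution.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\gamma>0$ and let $d\to\infty$, with $s\le d^{1-\gamma}$, $\eps\le1/25$ and $\log L\le d^{o(1)}$. Allow any size budget between the polynomial of Theorem~\ref{thm:upper} and $2^{d^{o(1)}}$, and write $B=B(d,s,\eps)$. Among the formulations with blocks of order at most $s$ that satisfy \eqref{eq:approx} within this budget,
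\begin{enumerate}[(i)]
\item the minimum of $p$ over binary formulations is $(1+o(1))B$; and
\item the minimum of $p$ over all formulations lies between $\Omega(B/\log\log B)$ and $(1+o(1))B$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $B\ge\frac{d^2}{8}(L+2\gamma\log d)$ and $\tau^2\le s\,d^{o(1)}$. Hence $d^2\log(\tau^2/s)$, $d^2$, $d\tau^2L$ and $d^2\log\log(d/\eps)$ are all $o(B)$. Theorem~\ref{thm:upper} gives both upper bounds, and Theorem~\ref{thm:lower} gives $\beta\ge(1-o(1))B$. For (ii), note that $\log\kappa=O(\log\log B)$ whenever $p\le B$.
\end{proof}

We add three remarks.
\begin{enumerate}[(i)]
\item The naive formulation writes every entry of $X$ in binary to precision $\eps/(2d)$ and tests the rounded matrix with a circuit. It uses $(1+o(1))\frac{d^2}{2}\log(d/\eps)$ binary variables. In the regime of Corollary~\ref{cor:sharp}, no binary MILP or MISOCP improves on this by more than a factor $4+o(1)$.
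\item Much larger formulations do not change the order of magnitude. If $\tau^2\le d^{1-\gamma}$ and $d$ is large, Theorem~\ref{thm:lower} gives $\beta=\Omega(d^2\log(d/\eps))$ for every $\eps\le1/25$. This covers MILPs with $2^{d^{0.33}}$ constraints, as well as MISDPs with $\poly(d)$ blocks of order $d^{0.99}$.
\item Formulation \eqref{eq:formulation} shows that the lower bound is sharp. We make no claim about its performance in a solver.
\end{enumerate}

\section{Extension to Sparse PCA and Sparse Fair PCA}\label{sec:spca}

Condition \eqref{eq:approx} asks for the whole feasible set. In this section, we ask only for correct optimal values. Let $2\le k\le n$. For covariance matrices $A_1,\dots,A_m$ of $m$ groups, consider
\begin{equation}\label{eq:fair}
w^*(A):=\max_{X\in\Sy^n_+,\ y\in\{0,1\}^n}\Big\{\min_{i\in[m]}\tr(A_iX):\ \tr X=1,\ \sum_{j\in[n]}y_j=k,\ X_{jj}\le y_j,\ \forall j\in[n]\Big\}.
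\end{equation}
For $m=1$ this is an exact MISDP for SPCA \cite{GP,LX}. For general $m$ it is the MISDP that Li and Xie \cite{LX} propose as a relaxation of sparse fair PCA, written without their valid inequalities, which are redundant for binary $y$.

\begin{definition}
A formulation representing $\mathcal M\subseteq\Sy^n$ is \emph{$\eps$-accurate for $m$ groups} if
\[
\Big|\sup_{X\in\mathcal M}\min_{i\in[m]}\tr(A_iX)-w^*(A)\Big|\le\eps\qquad\text{whenever }0\preceq A_i\preceq I\text{ for all }i\in[m].
\]
\end{definition}

The data thus enter only through the objective, as in \eqref{eq:fair}. Some restriction of this kind is necessary. For fixed rational data, a polynomial-size circuit can approximate the optimal value on any given support, so no binary variables besides $y$ would be needed.

\begin{theorem}\label{thm:spca}
There is an absolute constant $c_0>0$ such that the following holds for $0<\eps\le c_0k^{-3}$. Let $r$ be the largest integer with $r\le k/2$ and $r(r+1)/2\le m$.
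\begin{enumerate}[(i)]
\item Every $(M,s,p)$-formulation that is $\eps$-accurate for $m$ groups has
\[
\beta\ge\frac{r(k-r)}{2}\log\frac{c}{k^2\eps}-Cr\tau^2L,
\]
where $\tau$ is defined by \eqref{eq:par} with $d=k$.
\item There is a binary MILP of size $\poly(n,L)$ that is $\eps$-accurate for $m$ groups and has $p\le Ck\log n+Crk\log(k/\eps)$. For $m=1$, there is one with $p\le\frac k2L+Ck\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spca}.
\end{proof}

\begin{corollary}\label{cor:spca}
Allow a size budget $M$ at least the polynomial of Theorem~\ref{thm:spca}(ii), and define $\tau$ with $d=k$. The minimum of $p$ over binary formulations that are $\eps$-accurate for $m$ groups is
\begin{enumerate}[(i)]
\item $\Theta(k\min\{k,\sqrt m\}L)$, if $\eps\le cn^{-3}$ and $\tau^2\le ck$ for a sufficiently small $c$; and
\item $(1+o(1))\frac k2L$, if $m=1$, $\tau^2=o(k)$ and $L/\log n\to\infty$.
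\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), the logarithm in Theorem~\ref{thm:spca}(i) is at least $L/3$. Also $r(k-r)\ge rk/2$ and $r=\Theta(\min\{k,\sqrt m\})$, so both bounds of the theorem have the stated order. In case (ii), $r=1$ and $k\to\infty$, so both bounds are $(1+o(1))kL/2$.
\end{proof}

For MILPs and MISOCPs of size $\poly(n,L)$, the conditions on $\tau$ say that $k$ is large compared with $\log^3(nL)$. In the MILP of \cite{LX}, one more bit of accuracy costs one more binary variable. In a data-independent formulation it costs about $k/2$. Once there are on the order of $k^2$ groups it costs $\Theta(k^2)$, as much as for the whole cone $\Sy^k_+$.

\section{Conclusion}\label{sec:conc}

We have determined asymptotically how many binary variables a compact formulation needs to replace a semidefinite constraint, with or without smaller semidefinite blocks. Two points are not settled by our proofs. For unbounded integer variables, the bounds differ by a doubly logarithmic factor, which comes only from Lemma~\ref{lem:full}. In addition, Theorem~\ref{thm:lower} is informative only when $\tau^2\le cd$. It therefore says nothing about fixed $d$ as $\eps\to0$, or about formulations with more than $2^{d^{1/3}}$ constraints.

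\begin{thebibliography}{99}\small
\bibitem{AH} A.~A. Ahmadi and G.~Hall. Sum of squares basis pursuit with linear and second order cone programming. \emph{Contemporary Mathematics} 685, 2017.
\bibitem{AM} A.~A. Ahmadi and A.~Majumdar. DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.
\bibitem{BHH} B.~Beach, R.~Hildebrand and J.~Huchette. Compact mixed-integer programming relaxations in quadratic optimization. arXiv:2011.08823, 2020.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
\bibitem{CWZ} A.~Cevallos, S.~Weltge and R.~Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. \emph{SODA}, 2018. arXiv:1712.02176.
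\bibitem{Dad} D.~Dadush. \emph{Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation}. PhD thesis, Georgia Institute of Technology, 2012.
\bibitem{Eli} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{Faw} H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.} 46, 2021. arXiv:1811.09649.
\bibitem{GP} T.~Gally and M.~E. Pfetsch. Computing restricted isometry constants via mixed-integer semidefinite programming. \emph{Optimization Online}, 2016.
\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{GMR} V.~Guruswami, D.~Micciancio and O.~Regev. The complexity of the covering radius problem. \emph{Comput. Complexity} 14, 2005.
\bibitem{HWZ} R.~Hildebrand, R.~Weismantel and R.~Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. \emph{SODA}, 2017.
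\bibitem{LX} Y.~Li and W.~Xie. Exact and approximation algorithms for sparse PCA. arXiv:2008.12438, 2020.
\bibitem{LVZ} M.~Lubin, J.~P. Vielma and I.~Zadik. Mixed-integer convex representability. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{RR} V.~Reis and T.~Rothvoss. The subspace flatness conjecture and faster integer programming. \emph{FOCS}, 2023. arXiv:2303.14605.
\bibitem{SSW} J.~Schade, M.~Sinha and S.~Weltge. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. \emph{IPCO}, 2024.
\bibitem{SP} D.~Song and P.~A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. \emph{Math. Program.} 198, 2023. arXiv:2105.02080.
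\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VAN} J.~P. Vielma, S.~Ahmed and G.~L. Nemhauser. A lifted linear programming branch-and-bound algorithm for mixed-integer conic quadratic programs. \emph{INFORMS J. Comput.} 20, 2008.
\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{ZSP} Y.~Zheng, A.~Sootla and A.~Papachristodoulou. Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization. \emph{IEEE Trans. Automat. Control} 68, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

Let $x$ be uniform on $\{-1,1\}^d$, and put $f_v(x)=x^\top\Phi(v)x$.

\smallskip\noindent\textbf{Step 1. Factorization} (as in \cite{Yan,GPT}). Choose $v^\circ$ in the relative interior of $Q$. The kernel of $F_i(v^\circ)$ is contained in the kernel of $F_i(v)$ for all $v\in Q$, and hence for all $v\in\aff Q$. Replace $\mathcal A$ by $\aff Q$ and compress each $F_i$ to the range of $F_i(v^\circ)$. This leaves $Q$ unchanged and makes $v^\circ$ strictly feasible.

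For each $x$, the affine function $v\mapsto f_v(x)$ is nonnegative on $Q$. With the extra scalar block $F_0\equiv1$, conic duality gives matrices $B_i(x)\succeq0$ such that
\[
f_v(x)=\sum_{i=0}^M\langle F_i(v),B_i(x)\rangle\qquad\text{for all }v\in Q .
\]
Let $P_i=(\E B_i(x))^{1/2}$, with pseudoinverse $P_i^+$. The range of $P_i$ contains that of every $B_i(x)$. So the identity is preserved if we replace $F_i$ by $P_iF_iP_i$ and $B_i$ by $P_i^+B_iP_i^+$. After this replacement,
\[
\E B_i(x)\preceq I\qquad\text{and}\qquad\sum_i\tr F_i(v)=\E f_v(x)=\tr\Phi(v).
\]
From now on, let $v\in Q$ satisfy $\tr\Phi(v)\le1$. Diagonalizing each $F_i(v)$ writes $f_v$ as a nonnegative combination of functions $u^\top B_i(x)u$ with $\|u\|_2=1$, whose coefficients sum to at most one.

\smallskip\noindent\textbf{Step 2. Truncation.} Let $\lambda=(M+1)sd^4$, so that $2\le\log\lambda\le4t$. Let $\Omega=\{x:\tr B_i(x)\le\lambda\text{ for all }i\}$. By Markov's inequality, $\Pr(x\notin\Omega)\le d^{-4}$. Since $0\le f_v\le d$, we obtain $\|f_v1_{\Omega^c}\|_2\le1/d$, where norms of functions refer to the uniform measure.

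Each function $f=f_{i,u}:=1_\Omega\cdot u^\top B_iu$ takes values in $[0,\lambda]$ and has mean at most one. Let $f^{=2}$ be its Fourier part of degree two. Put $a=\log\lambda$, with conjugate exponent $a'$. H\"older's inequality and the hypercontractive bound $\|f^{=2}\|_a\le(a-1)\|f^{=2}\|_2$ \cite[Chapter~9]{OD} give
\[
\|f^{=2}\|_2^2=\E[ff^{=2}]\le\|f\|_{a'}\|f^{=2}\|_a\le\lambda^{1/a}(a-1)\|f^{=2}\|_2 .
\]
Thus $\|f_{i,u}^{=2}\|_2\le2a\le8t$.

\smallskip\noindent\textbf{Step 3. Width.} For a function $f$, let $\Gamma(f)\in\Sy^d$ have zero diagonal and off-diagonal entries $\frac12\E[f(x)x_jx_\ell]$. Then $\|\Gamma(f)\|_F\le\|f^{=2}\|_2\le\|f\|_2$, and $\Gamma(f_v)$ is the off-diagonal part of $\Phi(v)$. The diagonal of $\Phi(v)$ is nonnegative with sum at most one. Hence, for every $G\in\Sy^d$,
\[
\langle G,\Phi(v)\rangle\le\max_j|G_{jj}|+\frac{\|G\|_F}{d}+\max_i\sup_{\|u\|_2=1}|\langle G,\Gamma(f_{i,u})\rangle| .
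\]
For Gaussian $G$, the first two terms have expectation at most $C\sqrt t$. The last inner product is a quadratic form in $u$, so we may restrict $u$ to a $1/4$-net at the cost of a factor two. This leaves at most $(M+1)9^s$ centered Gaussian variables, each with standard deviation at most $8t$. The expected maximum of their absolute values is at most $Ct\sqrt{s+t}=C\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:full}}\label{app:full}

Let $\Lambda$ be a full-rank lattice and $K$ a convex body in a Euclidean space $\mathcal E$ of dimension $h\ge1$. The covering radius is $\mu=\min\{\rho\ge0:\Lambda+\rho K=\mathcal E\}$. Reis and Rothvoss \cite{RR} proved that there is an orthogonal projection $\Pi$ onto a subspace of some dimension $j\ge1$, such that $\Pi\Lambda$ is a lattice and
\begin{equation}\label{eq:RR}
\mu\le C_0\log^3(2h)\Big(\frac{\det\Pi\Lambda}{\vol_j\Pi K}\Big)^{1/j}.
\end{equation}

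We use induction on $h=\dim V\le p$. If $h=0$, then $V$ is full. Otherwise fix $z_0\in z(V)$, and let
\[
\mathcal E=\aff z(V)-z_0,\qquad\Lambda=\mathcal E\cap\Z^p,\qquad K=\conv z(V)-z_0 .
\]
Since $z(V)-z_0$ spans $\mathcal E$, the lattice $\Lambda$ has full rank and $K$ is a convex body in $\mathcal E$.

\smallskip\noindent\textbf{Case a: $\mu\le1/4$.} We show that $V$ is full, by a coupling related to a covering argument in \cite{GMR}. The continuous map $u\mapsto(z(u)-z_0)/4\bmod\Lambda$ sends the compact set $\conv V$ onto the torus $\mathcal E/\Lambda$. Let $\theta\mapsto u(\theta)$ be a measurable right inverse. Take $\theta$ uniform on the torus, and put $\bar v=\E u(\theta)\in\conv V$.

Given $v\in Q$ with $z(v)\in\aff z(V)$, define
\[
\theta'=-\theta-\tfrac12(z(v)-z_0)\bmod\Lambda,\qquad w=\tfrac12v+\tfrac14u(\theta)+\tfrac14u(\theta').
\]
Then $w\in Q$ by convexity, and $z(w)-z_0\in\Lambda$ by the choice of $\theta'$. So $w$ is a bounded random point of $Q_I$. Since $\theta'$ is also uniform, $\frac12(v+\bar v)=\E w\in\conv Q_I$.

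\smallskip\noindent\textbf{Case b: $\mu>1/4$.} We branch as in \cite{Dad}. Take $\Pi$ from \eqref{eq:RR}, and let $N=|\Pi\Lambda\cap\Pi K|$. The translates of $\mu\Pi K$ by $\Pi\Lambda$ cover $\Pi\mathcal E$. Hence $\mu\Pi K$ contains a measurable fundamental domain of $\Pi\Lambda$. The translates of this domain by the points of $\Pi\Lambda\cap\Pi K$ are disjoint and lie in $(1+\mu)\Pi K$. Therefore
\[
N\le(1+\mu)^j\frac{\vol_j\Pi K}{\det\Pi\Lambda}\le(5\mu)^j\frac{\vol_j\Pi K}{\det\Pi\Lambda}\le\kappa^j .
\]
Group the members of $V$ by the value of $\Pi(z(v)-z_0)$. There are at most $\kappa^j$ groups, each of dimension at most $h-j$. Applying the induction hypothesis to each group gives a partition into full families with sum at most $\kappa^j\kappa^{h-j}=\kappa^h$. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Put $q=r$ in the symmetric case. A standard Gaussian matrix in the given space has $\E\|G\|\le C\sqrt q$ and $\E\|G\|_F\ge c\sqrt{rq}$ \cite{Ver}. A uniform point of the unit Frobenius ball therefore has expected spectral norm at most $C/\sqrt r$. By Markov's inequality, the spectral unit ball contains half of the volume of a Frobenius ball of radius $c\sqrt r$. The balls of radius $\delta$ around a maximal $\delta$-separated set cover the spectral unit ball. Comparing volumes proves the claim. \qed

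\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Put $h=\lfloor s/2\rfloor$. We choose the cone $\mathcal C$ and a step size $\delta$ in one of two ways.
\begin{itemize}
\item If $h<\log d$, let $\mathcal C$ be the cone of diagonally dominant matrices with nonnegative diagonal. It is generated by the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Let $\delta$ be the largest power of two not exceeding $1/(8d)$.
\item If $h\ge\log d$, partition $[d]$ into $b=\lceil d/h\rceil\le2d/h$ blocks of size at most $h$. Let $\mathcal C$ consist of the sums of positive semidefinite matrices that are each supported on at most two blocks. Let $\delta$ be the largest power of two not exceeding $c_1\sqrt h/d$, for a small absolute constant $c_1$.
\end{itemize}
In both cases (i) holds, and
\begin{equation}\label{eq:delta}
\delta\ge\frac{c\sqrt s}{d\sqrt{\log d}} .
\end{equation}
Fix $W$ with $\eps I\preceq W\preceq2I$.

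\smallskip\noindent\textbf{Step 1. Factorization.} Run Cholesky's algorithm, always pivoting on the largest remaining diagonal entry. This gives $W=PGG^\top P^\top$ with a permutation matrix $P$ and a lower triangular $G$. Its diagonal entries $g_j$ satisfy
\begin{equation}\label{eq:pivot}
2\ge g_1^2\ge\dots\ge g_d^2\ge\eps,\qquad\sum_{\ell\ge j}G_{i\ell}^2\le g_j^2\quad\text{for all }j\le i .
\end{equation}
Let $\hat g_j$ be the power of two in $(g_j/2,g_j]$, and let $D=\Diag(g_j/\hat g_j)$. Then $I\preceq D\preceq2I$. The numbers $\hat g_j$ lie in $(\sqrt\eps/2,1]$, so they take at most $L/2+2\le L$ values.

\smallskip\noindent\textbf{Step 2. Rounding.} We construct a lower triangular $\widehat G$ with diagonal $(\hat g_j)$ and a strictly lower triangular $E$ such that
\begin{equation}\label{eq:round}
G=\widehat G(D+E).
\end{equation}
Process the rows $i=2,\dots,d$ in order, and within row $i$ the columns $j=i-1,\dots,1$. When position $(i,j)$ is reached, the number
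\[
a_{ij}:=\frac1{D_{jj}}\Big(G_{ij}-\sum_{j<\ell<i}\widehat G_{i\ell}E_{\ell j}\Big)
\]
is already determined. Round it randomly and without bias to an adjacent multiple $\widehat G_{ij}=\nu_{ij}\delta\hat g_i$ with $\nu_{ij}\in\Z$. Set $E_{ij}=D_{jj}(a_{ij}-\widehat G_{ij})/\hat g_i$. Then \eqref{eq:round} holds. The $E_{ij}$ form a martingale difference sequence with $|E_{ij}|\le2\delta$.

With $S:=(D+E)(D+E)^\top$, we obtain $W=(P\widehat G)S(P\widehat G)^\top$.

\smallskip\noindent\textbf{Step 3. Some outcome has $\|E\|\le1/2$ and $S\in\mathcal C$.} Write $S=D^2+Z$, where $Z=DE^\top+ED+EE^\top$.

Suppose $h<\log d$. Then $\|E\|\le2d\delta\le1/4$. Also $S_{ii}\ge1$, and $|S_{ij}|\le4\delta+4d\delta^2\le1/d$ for $i\ne j$. So $S$ is diagonally dominant.

Suppose $h\ge\log d$. For unit vectors $x,y$, Azuma's inequality gives $\Pr(|x^\top Ey|>\xi)\le2e^{-\xi^2/(8\delta^2)}$. Take a union bound over $1/4$-nets and over the at most $d^2\le4^h$ pairs of blocks. With positive probability,
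\[
\|E\|\le C\delta\sqrt d\qquad\text{and}\qquad\|E_{J,J'}\|\le C\delta\sqrt h\quad\text{for all blocks }J,J'.
\]
For small $c_1$, this implies $\|E\|\le1/2$ and $\|Z_{J,J'}\|\le C(\delta\sqrt h+\delta^2d)\le h/(2d)\le1/b$. Now $S$ is the sum of the nonnegative diagonal matrix $D^2-I$, the matrices $I/b+Z_{J,J}$ on single blocks, and the matrices
\[
\begin{bmatrix}I/b&Z_{J,J'}\\ Z_{J',J}&I/b\end{bmatrix}
\]
on unordered pairs of distinct blocks. All of these are positive semidefinite, so $S\in\mathcal C$.

Fix such an outcome. In both cases $\|S\|\le(5/2)^2\le7$.

\smallskip\noindent\textbf{Step 4. The integers $\nu_{ij}$ are small on average.} By triangularity, \eqref{eq:round} remains true after deleting the first $j-1$ rows and columns. Every principal submatrix of $D+E$ has smallest singular value at least $1/2$. So \eqref{eq:pivot} gives
\begin{equation}\label{eq:tail}
\sum_{\ell\ge j}\widehat G_{i\ell}^2\le4g_j^2\qquad\text{for all }j\le i .
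\end{equation}
Fix a row $i$ and group the columns $j<i$ by the value of $\hat g_j$. Within a group, the $g_j$ differ by less than a factor two. Applying \eqref{eq:tail} at the first column of a group shows that the group contributes at most $16$ to $\sum_{j}\widehat G_{ij}^2/g_j^2$. The whole row thus contributes at most $16L$. There are at least $d^2/4$ pairs $j<i$, so the average of $|\widehat G_{ij}|/g_j$ over these pairs is at most $8\sqrt{L/d}$.

Since $\hat g_i>g_i/2$ and $g_j\ge g_i$, we have
\[
\log(1+|\nu_{ij}|)\le\log\frac{g_j}{g_i}+\log\Big(1+\frac{2|\widehat G_{ij}|}{\delta g_j}\Big).
\]
The first terms sum to
\[
\sum_{j<i}\log\frac{g_j}{g_i}=\sum_{\ell=1}^{d-1}\ell(d-\ell)\log\frac{g_\ell}{g_{\ell+1}}\le\frac{d^2}4\log\frac{g_1}{g_d}\le\frac{d^2}{8}(L+1).
\]
By Jensen's inequality and \eqref{eq:delta}, the second terms sum to at most
\[
\frac{d^2}2\log\Big(1+C\sqrt{\frac{dL\log d}{s}}\Big)\le\frac{d^2}4\log\frac ds+Cd^2\log\log\frac d\eps .
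\]
Therefore $\sum_{j<i}\log(1+|\nu_{ij}|)\le B(d,s,\eps)+Cd^2\log\log(d/\eps)$.

\smallskip\noindent\textbf{Step 5. Encoding.} By \eqref{eq:delta} and \eqref{eq:tail}, $|\nu_{ij}|\le(d/\eps)^C$. The prefix code of Elias \cite{Eli}, together with a sign bit, stores $\nu_{ij}$ in $\log(1+|\nu_{ij}|)+C\log\log(d/\eps)$ bits. The permutation and the numbers $\hat g_j$ take $O(d\log(dL))$ further bits. Padding gives a string $z$ of a fixed length $p$ that satisfies (ii).

Let $H(z)$ be the matrix $P\widehat G$ decoded from $z$. If $z$ is not a valid code, or the decoded matrix is not in $[-4,4]^{d\times d}$, let $H(z)=0$. By \eqref{eq:tail}, this exception does not occur for the strings constructed above. The entries of $H(z)$ are dyadic numbers with $O(\log(d/\eps))$ bits. Decoding takes polynomial time, so a circuit of size $\poly(d,L)$ computes $H$. \qed

\subsection{Proof of Theorem~\ref{thm:spca}}\label{app:spca}

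\noindent\textbf{Part (i).} Let $Z(v)$ be the leading $k\times k$ block of $X(v)$. All data matrices below have order $k$ and are padded with zeros.

\smallskip\noindent\textbf{Step 1. A positive semidefinite map.} Taking all data matrices equal and using $w^*\le1$, we get
\begin{equation}\label{eq:valid}
\tr(AZ(v))\le1+\eps\qquad\text{for all }v\in Q_I\text{ and }0\preceq A\preceq I_k .
\end{equation}
So the positive eigenvalues of $Z(v)$ sum to at most $1+\eps$. Add the constraint $\tr Z(v)\ge1-7\eps$ to the formulation. This changes $\tau$ by at most a constant factor. At every remaining feasible point we have $Z\succeq-8\eps I$, and hence $\Psi:=r(Z+8\eps I)\succeq0$.

\smallskip\noindent\textbf{Step 2. Data that force a given subspace.} The traceless symmetric matrices of order $r$ form a space of dimension $h=r(r+1)/2-1\le m-1$. Let $J_0,\dots,J_h$ be the vertices of a regular simplex in this space, centered at zero, with $\|J_i\|_F=1$. It contains the ball of radius $1/h$ around zero. If $r=1$, take $J_0=0$. For $Y\in\R^{r\times(k-r)}$ with $\|Y\|\le1/8$, define
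\[
U=\begin{bmatrix}I_r\\Y^\top\end{bmatrix}(I_r+YY^\top)^{-1/2},\qquad P=UU^\top,\qquad A_i=\tfrac13\big(I_k+P+UJ_iU^\top\big).
\]
The columns of $U$ are orthonormal, so $P$ is a projector and $0\preceq A_i\preceq I$. Repeat some $A_i$ if necessary to obtain $m$ matrices.

The matrix $P/r$ has objective value $2/3$ in \eqref{eq:fair}. Hence the original formulation has a feasible point $v(Y)$ at which
\[
\tr Z+\tr(PZ)+\langle J_i,U^\top ZU\rangle\ge2-6\eps\qquad\text{for all }i .
\]
Averaging over $i=0,\dots,h$ and using \eqref{eq:valid}, we see that $\tr Z$ and $\tr(PZ)$ lie in $[1-7\eps,1+\eps]$. In particular, $v(Y)$ satisfies the added constraint. We also get $\langle J_i,U^\top ZU\rangle\ge-8\eps$ for all $i$. So the traceless part of $U^\top ZU$ has Frobenius norm at most $8h\eps$.

\smallskip\noindent\textbf{Step 3. Alignment.} Let $W=\Psi(v(Y))$. Since $h+1\le r^2$ and $r\le k/2$, Step~2 gives
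\[
\|U^\top WU-I_r\|\le7\eps+8r(h+1)\eps\le2k^3\eps,\qquad\tr((I-P)W)\le8r(k+1)\eps\le8k^2\eps .
\]
As $W\succeq0$, it follows that $\|PW(I-P)\|\le4k\sqrt\eps$. For small $c_0$, we conclude that $\|W-P\|\le1/32$. The block $P_{11}=(I_r+YY^\top)^{-1}$ is within $1/64$ of $I_r$ in spectral norm, so $\|W_{11}-I_r\|\le1/16$. Moreover, $U^\top N_Y=0$ and $\|N_Y\|^2\le2$ imply $N_YN_Y^\top\preceq2(I-P)$. Thus $W$ is $\eta$-aligned with $Y$ for $\eta=4k\sqrt\eps$.

\smallskip\noindent\textbf{Step 4. Counting.} By Lemma~\ref{lem:pack}, the set $\{Y:\|Y\|\le1/8\}$ has a $16\eta$-separated subset $\mathcal Y$ with $|\mathcal Y|\ge(c/(k\sqrt\eps))^{r(k-r)}$. Proposition~\ref{prop:scale} splits the family $(v(Y))_{Y\in\mathcal Y}$ into singletons. Since $\log(2+\sqrt r/\eta)\le L$, we obtain $\log|\mathcal Y|\le\beta+Cr\tau^2L$. This proves (i).

\medskip\noindent\textbf{Part (ii).} Take an optimal solution of \eqref{eq:fair}, and fix its support, its trace, and the $m$ values $\tr(A_iX)$. This defines a nonempty compact section of $\Sy^k_+$ by $m+1$ equations. Its extreme points have rank $\varrho$ with $\varrho(\varrho+1)/2\le m+1$ \cite{Pat}. So some optimal solution equals $GG^\top$ on its support, where $\|G\|_F=1$ and $G$ has $k$ rows and $\min\{k,\lfloor2\sqrt m\rfloor\}=O(r)$ columns.

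Let the binary variables list $k$ indices and the entries of a matrix $\widehat G$ of this shape, in fixed-point notation with step $2^{-\lceil\log(2k/\eps)\rceil}$. If the indices are valid and distinct and $\|\widehat G\|_F\le1$, a circuit outputs $X=\widehat G\widehat G^\top$ on these indices. Otherwise it outputs zero. Every output is a feasible matrix of \eqref{eq:fair} multiplied by a number in $[0,1]$, so its value is at most $w^*(A)$. Rounding $G$ toward zero gives $\|G-\widehat G\|_F\le\eps/2$. Then $GG^\top-\widehat G\widehat G^\top$ has nuclear norm at most $\eps$, so the value is at least $w^*(A)-\eps$. Simulating the circuit as in Section~\ref{sec:upper} gives the first formulation.

For $m=1$, let $x$ be a unit leading eigenvector of an optimal principal submatrix. Round it to $\hat x$ with $\|x-\hat x\|_2\le\sqrt\eps/2$. This needs $\frac12\log(k/\eps)+O(1)$ bits per entry. The squared cosine of the angle between $x$ and $\hat x$ is at least $1-\eps/4$. Since the submatrix is positive semidefinite, the Rayleigh quotient of $\hat x$ is at least $(1-\eps/4)w^*(A)$. Let the circuit output $\alpha\hat x\hat x^\top$, where $\alpha$ is $\|\hat x\|_2^{-2}$ rounded down with relative error at most $\eps/2$. It outputs zero if $\hat x=0$ or the indices are invalid. All outputs have value at most $w^*(A)$, and the one just described has value at least $w^*(A)-\eps$. The number of binary variables is at most $\frac k2L+Ck\log n$. \qed

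\end{document}
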